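\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\twoCH}{\mathsf{2CH}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\AP}{\mathsf{Ap}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\Ea}{\mathsf{E}_a}
\newcommand{\Aa}{\mathsf{A}_a}
\newcommand{\Ka}{\mathsf{K}_a}
\newcommand{\Pa}{\widehat{\mathsf{K}}_a}

\title{A short completeness proof for the many-sorted\\
epistemic logic of chromatic hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the logic $\twoCH$ of Goubault,
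Kniazev and Ledent is complete for chromatic hypergraph models. The proof yields
strong completeness for local consequence in every sort, for finitely many agents
and sets of atoms of any size. It builds the model from world formulas alone, and
reads the view of each agent off the world. The result is a chromatic hypergraph
by construction, and only one of the two kinds of modality needs an existence
lemma. Necessitation, axiom $\mathsf K$ and the distribution laws are never used.
Nothing is imported except classical propositional logic and Lindenbaum's lemma.
\end{abstract}

\section{Introduction}

In epistemic logic, what an agent knows is determined by the worlds compatible
with its point of view. Simplicial models~\cite{GLR} make these points of view
explicit: they are the vertices of the model, and a world is a simplex joining
views of different agents. Goubault, Kniazev and Ledent~\cite{GKL} carried this
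distinction into the syntax. Their logic $\twoCH$ has \emph{world formulas}
$\Phi$, evaluated at the hyperedges of a chromatic hypergraph, and \emph{agent
formulas} $\varphi$, evaluated at its vertices. Two modalities connect the
levels. The world formula $\Ea\varphi$ says that agent~$a$ is present and its view
satisfies~$\varphi$. The agent formula $\Pa\Phi$ says that some world containing
the current view satisfies~$\Phi$.

The main theorem of~\cite{GKL} is the completeness of $\twoCH$
(Theorem~22).\footnote{Statement numbers and comparisons refer to the arXiv
version of~\cite{GKL}.} Its proof takes the maximal consistent sets of all the
sorts and joins them by a canonical relation. After developing the normal modal
logic of the two universal modalities, it shows by three separate arguments that
this relation defines a chromatic hypergraph. It then appeals to a truth lemma,
which needs witnesses for both $\Ea$ and $\Pa$. In this paper we show that most of
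these steps can be avoided.

\paragraph{Reading views off worlds.}
Think of a card game in which each player sees only their own hand. A full
description of the deal tells us who is playing and what each player sees. In the
same way, if $\Gamma$ is the set of formulas true in a world, then
\[
  \Gamma_a \;=\; \{\varphi \mid \Ea\varphi\in\Gamma\}
\]
is empty when $a$ is absent, and is otherwise the set of formulas true in the view
of~$a$. We take this as the \emph{definition} of the view of $a$ in a maximal
consistent set~$\Gamma$. A world then has at most one view per agent, every view
comes from a world, and the witness for $\Ea\varphi$ is given in advance.

What has to be shown is that a non-empty $\Gamma_a$ is maximal consistent. The
key observation is that $\Gamma_a$ has a second description, as the set of
consequences of the formulas $\Pa\Phi$ with $\Phi\in\Gamma$. These consequences
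settle every agent formula $\varphi$, because $\Gamma$ contains $\Ea\varphi$ or
$\neg\Ea\varphi$, and the logic proves
\[
  \Pa\Ea\varphi\to\varphi
  \qquad\text{and}\qquad
  \Pa\neg\Ea\varphi\to\neg\varphi .
\]
This observation (Lemma~\ref{lem:view}) and one existence argument
(Lemma~\ref{lem:world}) are all that the truth lemma requires.

\paragraph{Related work.}
The only earlier completeness proof for $\twoCH$ that we know of is the one
in~\cite{GKL}. Like it, ours follows the method of maximal consistent sets, and
Lemma~\ref{lem:world} is a form of the textbook existence
lemma~\cite[Chapter~4]{BRV}. The idea of extracting vertices from maximal
consistent sets comes from canonical simplicial models for single-sorted
languages; see~\cite{GLR} and especially Randrianomentsoa, van Ditmarsch and
Kuznets~\cite{RDK}, who allow absent agents. Canonical hypergraph models for
single-sorted logics of belief appear in~\cite{DGLMS}. The rule that drives our
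proof says that $\Ea$ and $\Pa$ are \emph{conjugate} in the sense of J\'onsson and
Tarski~\cite{JT}. Rules of this kind are familiar from tense logic~\cite{DJK}, and
two-sorted logics with converse modalities are studied in~\cite{Har,HL}. Our
contribution is the use of Lemma~\ref{lem:view} in place of the analysis of a
canonical relation.

\paragraph{Plan of the paper.}
Section~\ref{sec:logic} recalls the language and its models.
Section~\ref{sec:ax} recalls the proof system and contains the entire completeness
proof (Theorem~\ref{thm:main}). Section~\ref{sec:links} compares it with the other
available arguments. The routine check of soundness is in
Appendix~\ref{app:proofs}.

\section{The two-level logic $\twoCH$}
\label{sec:logic}

The definitions in this section are those of~\cite{GKL}.

\subsection{Syntax}

Let $\cA$ be a finite set of agents. There is a sort $a$ for each $a\in\cA$, and a
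world sort~$e$; the symbol $\ast$ stands for any sort. Each sort has a set
$\AP_\ast$ of atoms, of any cardinality. We assume that these sets are not all
empty, since otherwise there are no formulas.

\begin{definition}
Formulas $\varphi,\psi$ of sort $a$ and formulas $\Phi,\Psi$ of sort $e$ are given
by mutual recursion:
\[
  \varphi ::= p_a \mid \neg\varphi \mid \varphi\land\psi \mid \Pa\Phi
  \qquad\qquad
  \Phi ::= p_e \mid \neg\Phi \mid \Phi\land\Psi \mid \Ea\varphi .
\]
Here $p_\ast\in\AP_\ast$, and in $\Ea\varphi$ the agent $a$ is arbitrary and
$\varphi$ has sort~$a$.
\end{definition}

The other Boolean connectives are abbreviations, and $\true$ is a fixed tautology
of the appropriate sort. The universal modalities are $\Ka\Phi:=\neg\Pa\neg\Phi$
and $\Aa\varphi:=\neg\Ea\neg\varphi$.

\subsection{Semantics}

\begin{definition}\label{def:hypergraph}
A \emph{chromatic hypergraph} consists of a set $W$ of \emph{worlds} (hyperedges)
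and, for each agent $a$, a set $V_a$ of \emph{views} (vertices) with a surjective
partial function $\pr_a\colon W\to V_a$. Every world must lie in the domain of
some $\pr_a$. A \emph{model} also assigns a set $\ell_e(p)\subseteq W$ to each
$p\in\AP_e$, and a set $\ell_a(p)\subseteq V_a$ to each $p\in\AP_a$.
\end{definition}

The \emph{points} of sort $e$ are the worlds, and those of sort $a$ are the
elements of $V_a$. A formula is evaluated at points of its own sort. An atom $p$
holds at the points of $\ell_\ast(p)$, the connectives are classical, and
\[
\begin{array}{lcl}
  w\models\Ea\varphi & \text{iff} &
     \pr_a(w)\text{ is defined and }\pr_a(w)\models\varphi,\\[2pt]
  v\models\Pa\Phi & \text{iff} &
     w\models\Phi\text{ for some }w\in W\text{ with }\pr_a(w)=v.
\end{array}
\]
For a set $S\cup\{\xi\}$ of formulas of sort $\ast$, we write $S\models_\ast\xi$
when, in every model, every point of sort $\ast$ that satisfies all of $S$
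satisfies~$\xi$. This is \emph{local consequence}; the case $S=\varnothing$ is
validity.

\section{Axiomatics}
\label{sec:ax}

The proof system of~\cite{GKL} has the classical tautologies and modus ponens in
each sort, and the following axioms:
\[
\begin{array}{ll}
  \text{surjectivity:}  & \vdash_a \varphi\to\Pa\Ea\varphi,\\[2pt]
  \text{functionality:} & \vdash_a \Pa\Ea\varphi\to\varphi,\\[2pt]
  \text{non-emptiness:} & \vdash_e \bigvee_{a\in\cA}\Ea\true.
\end{array}
\]
Its modal rules are listed below. The last two may be applied in either direction.
\[
\begin{array}{llcll}
  \text{Nec-a:} & \vdash_e\Phi & \Longrightarrow & \vdash_a\Ka\Phi\\[2pt]
  \text{Nec-e:} & \vdash_a\varphi & \Longrightarrow & \vdash_e\Aa\varphi\\[2pt]
  \text{RM:} & \vdash_e\Phi\to\Psi & \Longrightarrow &
      \vdash_a\heartsuit\Phi\to\heartsuit\Psi & (\heartsuit\in\{\Pa,\Ka\})\\[2pt]
  \text{RM$'$:} & \vdash_a\varphi\to\psi & \Longrightarrow &
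      \vdash_e\heartsuit\varphi\to\heartsuit\psi & (\heartsuit\in\{\Ea,\Aa\})\\[2pt]
  \text{Adj-1:} & \vdash_e\Phi\to\Aa\psi & \Longleftrightarrow &
      \vdash_a\Pa\Phi\to\psi\\[2pt]
  \text{Adj-2:} & \vdash_a\varphi\to\Ka\Psi & \Longleftrightarrow &
      \vdash_e\Ea\varphi\to\Psi
\end{array}
\]
We write $S\vdash_\ast\xi$ when $\vdash_\ast\sigma\to\xi$ for some finite
conjunction $\sigma$ of members of $S$, the empty conjunction being $\true$.

\begin{proposition}[Soundness, \cite{GKL}]\label{prop:sound}
If $S\vdash_\ast\xi$, then $S\models_\ast\xi$.
\end{proposition}

\subsection{Working with $\twoCH$}

We need a single derived rule:
\begin{equation}\label{eq:conj}
  \vdash_e\Phi\to\neg\Ea\varphi
  \qquad\text{iff}\qquad
  \vdash_a\Pa\Phi\to\neg\varphi. \tag{C}
\end{equation}
This is Adj-1 with $\psi=\neg\varphi$. Indeed, $\Aa\neg\varphi$ is
$\neg\Ea\neg\neg\varphi$, which is provably equivalent to $\neg\Ea\varphi$ by
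RM$'$.

The other preliminaries are the usual propositional ones, applied within one sort.
A set $S$ is \emph{consistent} if $S\not\vdash_\ast\neg\true$. A \emph{theory} is a
non-empty set closed under conjunction and provable implication; it is consistent
iff it omits some formula. The \emph{maximal consistent sets} (MCSs) are exactly
the consistent theories that contain $\xi$ or $\neg\xi$ for every~$\xi$. An MCS
contains $\neg\xi$ iff it omits $\xi$, and contains a conjunction iff it contains
both conjuncts. Every consistent set extends to an MCS (Lindenbaum's lemma).

\subsection{Completeness}
\label{sec:completeness}

For an MCS $\Gamma$ of sort $e$ and an agent $a$, put
$\Gamma_a=\{\varphi\mid\Ea\varphi\in\Gamma\}$.

\begin{definition}\label{def:model}
The worlds of the model $M$ are the MCSs of sort~$e$. We set
$\pr_a(\Gamma)=\Gamma_a$ if $\Gamma_a\neq\varnothing$, and leave $\pr_a(\Gamma)$
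undefined otherwise. The set $V_a$ is the image of $\pr_a$. For an atom $p$ of
sort $\ast$, the set $\ell_\ast(p)$ consists of the points of sort $\ast$ that
contain~$p$.
\end{definition}

Each $\pr_a$ is a surjective partial function by definition. By the non-emptiness
axiom, each world $\Gamma$ contains some $\Ea\true$, and then $\pr_a(\Gamma)$ is
defined. So $M$ is a chromatic hypergraph model.

\begin{lemma}\label{lem:view}
Let $\Gamma$ be a world of $M$ with $\Gamma_a\neq\varnothing$. Then $\Gamma_a$ is
an MCS of sort $a$, and it contains $\Pa\Phi$ for every $\Phi\in\Gamma$.
\end{lemma}

\begin{proof}
Let $T=\{\varphi\mid\ \vdash_a\Pa\Phi\to\varphi\text{ for some }\Phi\in\Gamma\}$.
This set contains $\Pa\Phi$ for every $\Phi\in\Gamma$, and is closed under
provable implication. If $\Phi$ and $\Psi$ witness $\varphi\in T$ and $\psi\in T$,
then $\Phi\land\Psi$ witnesses $\varphi\land\psi\in T$, by RM. So $T$ is a theory.
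For every $\varphi$ we have
\begin{align}
  \varphi\in\Gamma_a &\iff \phantom{\neg}\Ea\varphi\in\Gamma
      \implies \varphi\in T && \text{by functionality,}\label{eq:pos}\\
  \varphi\notin\Gamma_a &\iff \neg\Ea\varphi\in\Gamma
      \iff \neg\varphi\in T && \text{by \eqref{eq:conj}.}\label{eq:neg}
\end{align}
Hence $T$ contains $\varphi$ or $\neg\varphi$. Since $\Gamma_a\neq\varnothing$,
\eqref{eq:neg} shows that $T$ omits some formula. Thus $T$ is an MCS. Now
\eqref{eq:neg} says that $\varphi\notin\Gamma_a$ iff $\varphi\notin T$, so
$\Gamma_a=T$.
\end{proof}

\begin{lemma}\label{lem:world}
Let $v$ be an MCS of sort $a$. Then $\Pa\Phi\in v$ iff there is a world $\Gamma$
of $M$ with $\Phi\in\Gamma$ and $\Gamma_a=v$.
\end{lemma}

\begin{proof}
From right to left, apply Lemma~\ref{lem:view}. Conversely, let $\Pa\Phi\in v$,
and suppose that $\{\Phi\}\cup\{\Ea\varphi\mid\varphi\in v\}$ is inconsistent.
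Then $\vdash_e\Phi\to\neg\bigwedge_i\Ea\varphi_i$ for finitely many
$\varphi_i\in v$. Put $\varphi=\bigwedge_i\varphi_i\in v$. By RM$'$ we get
$\vdash_e\Phi\to\neg\Ea\varphi$, and by \eqref{eq:conj} we get
$\vdash_a\Pa\Phi\to\neg\varphi$, contradicting the consistency of~$v$. So the set
extends to a world $\Gamma$, with $\Phi\in\Gamma$ and $v\subseteq\Gamma_a$. As $v$
is maximal and $\Gamma_a$ is consistent by Lemma~\ref{lem:view}, we have
$v=\Gamma_a$.
\end{proof}

\begin{theorem}\label{thm:main}
The logic $\twoCH$ is strongly complete for chromatic hypergraph models: for every
sort $\ast$ and every set $S\cup\{\xi\}$ of formulas of that sort,
$S\models_\ast\xi$ implies $S\vdash_\ast\xi$. In particular, every valid formula
of any sort is derivable.
\end{theorem}

\begin{proof}
We first show that a point of $M$ satisfies a formula of its sort iff it contains
that formula. We use induction on formulas of all sorts at once. For atoms this is
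the definition of $\ell_\ast$. The Boolean cases hold because all points are MCSs:
worlds by definition, and views by Lemma~\ref{lem:view}. For the modalities, the
induction hypothesis gives the first equivalence in each of the lines
\[
\begin{array}{lclcl}
  \Gamma\models\Ea\varphi & \iff &
    \Gamma_a\neq\varnothing\text{ and }\varphi\in\Gamma_a
    & \iff & \Ea\varphi\in\Gamma,\\[2pt]
  v\models\Pa\Phi & \iff &
    \Phi\in\Gamma\text{ for some $\Gamma$ with }\Gamma_a=v
    & \iff & \Pa\Phi\in v.
\end{array}
\]
The second equivalences are the definition of $\Gamma_a$ and
Lemma~\ref{lem:world}, respectively.

Now suppose that $S\not\vdash_\ast\xi$, and extend $S\cup\{\neg\xi\}$ to an
MCS~$x$. If its sort is $e$, then $x$ is a world of $M$. If its sort is $a$, the
surjectivity axiom gives $\Pa\Ea\true\in x$, so $x\in V_a$ by
Lemma~\ref{lem:world}. In both cases $x$ is a point of $M$ that satisfies $S$ and
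falsifies~$\xi$.
\end{proof}

\section{Links to other proofs}
\label{sec:links}

\subsection{Comparison with the original proof}

The table lists the steps of the two proofs, leaving out the propositional facts
and the induction on formulas, which they share.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Step & In \cite{GKL} & Here\\
\hline
Distribution and $\mathsf K$ for $\Ka$, $\Aa$ & Proposition 13 & not needed\\
Other derived principles & parts of Proposition 14 & rule \eqref{eq:conj}\\
Canonical relation in terms of $\Ka$ & Proposition 19 & not needed\\
At most one view per agent in a world & Lemma 20, first part & by definition\\
Every view lies in a world & Lemma 20, second part & by definition\\
Every world has a view & Lemma 20, third part & the axiom itself\\
Views are MCSs & by definition & Lemma~\ref{lem:view}\\
Witnesses for $\Ea$ & needed for Lemma 21 & by definition\\
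Witnesses for $\Pa$ & needed for Lemma 21 & Lemma~\ref{lem:world}\\
Agent MCSs are views & by definition & instance of Lemma~\ref{lem:world}\\
\hline
\end{tabular}
\end{center}

Proposition~19 and Lemma~21 (the truth lemma) are stated without proof
in~\cite{GKL}, whereas Section~\ref{sec:completeness} includes every modal step.
The only modal rules we use are Adj-1 and the monotonicity of $\Ea$ and $\Pa$.
Consequences of completeness, such as the conservativity
result~\cite[Theorem~29]{GKL}, follow from Theorem~\ref{thm:main} exactly as they
do there.

\begin{remark}
The shorter route also recovers the canonical model of~\cite{GKL}. In that model
the views are all the agent MCSs, and $v$ belongs to $\Gamma$ when $\Pa\Phi\in v$
for all $\Phi\in\Gamma$. We have seen that $M$ has the same views. If
$v=\Gamma_a$, then $v$ belongs to $\Gamma$ by Lemma~\ref{lem:view}. Conversely,
let $v$ belong to $\Gamma$ and let $\varphi\in v$. Rule \eqref{eq:conj} gives
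$\vdash_a\Pa\neg\Ea\varphi\to\neg\varphi$, so $\neg\Ea\varphi\notin\Gamma$. Hence
$v\subseteq\Gamma_a$, and $v=\Gamma_a$ by Lemma~\ref{lem:view} and maximality.
\end{remark}

\subsection{Comparison with general methods}

Two other routes are natural. The first treats $\twoCH$ as a many-sorted logic with
converse modalities, in the style of~\cite{Har,HL}, extended by three canonical
axioms. Written out, it proves that the modalities are normal, establishes the
existence lemma in both directions, shows that the two canonical relations of each
agent are mutually converse, and checks the three axioms on the canonical frame.
This is essentially the middle column of the table. Citing Sahlqvist's
theorem~\cite{BRV} for the last step replaces three small checks by a harder
general result.

The second route passes through Kripke models with partial equivalence relations,
using the correspondence in~\cite[Section~4]{GKL}. It needs a completeness theorem
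for those models, an encoding of the agent atoms, and a translation of derivations
back into both levels of $\twoCH$. The proof above needs none of these.

\section{Conclusion}

Strong completeness of $\twoCH$ follows from one conjugacy rule and two short
lemmas. The saving comes from applying the functionality axiom at the start, to
show that a maximal consistent set of world formulas determines the complete theory
of each agent present in it. The argument depends on this feature. In the variant
with several views of one agent in a world, suggested
in~\cite[Section~4.3]{GKL}, the set $\Gamma_a$ would merge those views, and
Lemma~\ref{lem:view} would fail.

\begin{thebibliography}{9}

\bibitem{BRV}
P.~Blackburn, M.~de Rijke and Y.~Venema.
\emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{DGLMS}
H.~van Ditmarsch, D.~Gomes, D.~Lehnherr, V.~M\"uller and T.~Studer.
Hypergraph semantics for doxastic logics. arXiv:2512.23088, 2025.

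\bibitem{DJK}
W.~Dzik, J.~J\"arvinen and M.~Kondo.
Characterizing intermediate tense logics in terms of Galois connections.
\emph{Logic Journal of the IGPL}, 22(6):992--1018, 2014.

\bibitem{GKL}
\'E.~Goubault, R.~Kniazev and J.~Ledent.
A many-sorted epistemic logic for chromatic hypergraphs.
In \emph{CSL 2024}, LIPIcs 288, 30:1--30:18, 2024. arXiv:2308.00477.

\bibitem{GLR}
\'E.~Goubault, J.~Ledent and S.~Rajsbaum.
A simplicial complex model for dynamic epistemic logic to study distributed task
computability. \emph{Information and Computation}, 278:104597, 2021.

\bibitem{Har}
T.~Hartonas.
Modal translation of substructural logics. arXiv:1812.06747, 2018.

\bibitem{HL}
P.~Howlader and C.-J.~Liau.
Two-sorted modal logic for formal and rough concepts. arXiv:2309.04115, 2023.

\bibitem{JT}
B.~J\'onsson and A.~Tarski.
Boolean algebras with operators. Part~I.
\emph{American Journal of Mathematics}, 73(4):891--939, 1951.

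\bibitem{RDK}
R.~Randrianomentsoa, H.~van Ditmarsch and R.~Kuznets.
Impure simplicial complexes: complete axiomatization.
\emph{Logical Methods in Computer Science}, 19(4), 2023. arXiv:2211.13543.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sound}}

This proposition is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}
Fix a model. We check that every derivable formula holds at all points of its
sort; the claim about $S\vdash_\ast\xi$ then follows from the definition.

Since $\pr_a$ is a partial function, a view $v$ satisfies $\Pa\Ea\varphi$ iff $v$
is in the image of $\pr_a$ and $v\models\varphi$. Since $\pr_a$ is surjective,
this is equivalent to $v\models\varphi$. So the surjectivity and functionality
axioms hold. The non-emptiness axiom holds because every world is in the domain of
some $\pr_a$.

Propositional reasoning is sound at each point. Each modality is an existential or
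universal quantifier over the points incident to the current one, which gives the
monotonicity and necessitation rules. Each side of Adj-1 holds throughout the
model iff $w\models\Phi$ implies $v\models\psi$ whenever $\pr_a(w)=v$. Each side
of Adj-2 holds throughout the model iff $v\models\varphi$ implies $w\models\Psi$
whenever $\pr_a(w)=v$.
\end{proof}

\end{document}
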